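# A SHORT PROOF OF THE LAWS OF LARGE NUMBERS FOR THE ANNEALING ALGORITHM

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Gantert's weak and strong laws of large numbers for simulated annealing on a finite state space, with Gibbs or Metropolis dynamics and cooling scheme $\gamma\log n$. A single lower bound on the transition probabilities, proved by induction, takes the place of the ergodic theory of time-inhomogeneous Markov chains. It yields both laws for $0<\gamma<\gamma_0$, where $\gamma_0$ is Gantert's cooling constant; her strong law assumed $\gamma<\frac12\gamma_0$.

simulated annealing \* time-inhomogeneous Markov chains \* minorization \* law of large numbers

## 1. Introduction

Let $E$ be a finite set and let $X_0,X_1,\ldots$ be a Markov chain on $E$ whose $n$th step has transition matrix $P_n$. We write $\mathbb P_\mu$ and $\mathbb E_\mu$ for probability and expectation when $X_0$ has distribution $\mu$. Given a probability measure $\pi_\infty$ on $E$, we ask whether

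$$A_n:=\frac1n\sum_{i=1}^n f(X_i)\longrightarrow\int f\,\mathrm d\pi_\infty \tag{1.1}$$

for every $\mu$ and every $f:E\to\mathbb R$. The *weak law* asserts this in probability, and the *strong law* asserts it $\mathbb P_\mu$-almost surely.

In the annealing algorithm, $P_n$ preserves the Gibbs distribution $\pi_n$ of an energy function $U$ at inverse temperature $\gamma\log n$, with $\gamma>0$, and $\pi_\infty$ is uniform on the global minima of $U$. Gantert (1990) proved the weak law for $\gamma<\gamma_0$ and the strong law for $\gamma<\frac12\gamma_0$, with an explicit constant $\gamma_0$ which is recalled in Section 3. Her proof has four ingredients:

1. the summability of the variational distances $\|\pi_{n+1}-\pi_n\|$;
2. a convergence theorem for the distribution of $X_n$ in terms of Dobrushin's contraction coefficients, which gives the result of Geman and Geman (1984);
3. for the weak law, estimate (1.2.22) of Iosifescu and Theodorescu (1969);
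4. for the strong law, Theorem 1.2.23 of the same book.

A self-contained derivation of an $\mathscr L^2$ law is due to Winkler (1990), and the approach by contraction coefficients is presented in Winkler (2003, Chapters 4 and 7).

The proof below uses none of these four ingredients. The idea is to rescale the Gibbs distributions so that they agree with $\pi_\infty$ on the minima. They are then still invariant, and they *decrease* to $\pi_\infty$ at every point. Consequently, once the distribution of the chain dominates a multiple of the current measure, it dominates the same multiple of the current measure at all later times. There are no errors from the changes of temperature to be added up. This gives one inequality which both identifies the limit and bounds the correlations. From it we obtain the two laws together, under the single condition

$$0<\gamma<\gamma_0. \tag{1.2}$$

The devices that we combine are known. The induction in Section 2 is a form of Doeblin's minorization argument. The passage from second moments to almost sure convergence through a subsequence is classical (see, e.g., Lyons, 1988). Inequality (2.5) can also be read off from the identity behind annealed importance sampling (Jarzynski, 1997; Neal, 2001), whose weights are at most 1 in our situation. Invariant measures which are monotone in time, in the opposite direction, are used by Moumeni (2024) to bound merging times.

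Our contribution is the proof, and we claim no priority for the range (1.2). For the related chains $P_n=I+G/n^\zeta$, Dietz and Sethuraman (2007) obtained the strong law for $0<\zeta<\frac12$ by Gantert's method. Bouguet and Cloez (2018) extended it to $0<\zeta<1$ by stochastic approximation. For further studies of occupation times in annealing and similar models, see Miclo (1998), Hannig, Chong and Kulkarni (2006), and Benaïm, Bravo and Faure (2026).

## 2. Time-inhomogeneous Markov chains with decreasing invariant measures

Put $P_{i,j}:=P_{i+1}\cdots P_j$ for $i<j$, and let $P_{i,i}$ be the identity. Measures on $E$ are row vectors, and inequalities between them are meant pointwise. Throughout this section we assume that there are finite measures $w_n$ with

$$w_nP_n=w_n,\qquad w_n\ge w_{n+1}\ge\pi_\infty\qquad(n\ge1). \tag{2.1}$$

We also assume that, for some constants $0\le a<1$, $0<b<1$, $0<\kappa\le1$, $C\ge0$ and some integer $r\ge1$,

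$$w_n(E)\le 1+Cn^{-b}\qquad(n\ge1), \tag{2.2}$$

$$P_{n-r,n}(x,y)\ge\kappa n^{-a}\qquad(n>r;\ x,y\in E). \tag{2.3}$$

For the Gibbs dynamics only the case $r=1$ is needed.

**Lemma.** *Let $1\le i\le j\le n$, and put $\varepsilon:=\kappa n^{-a}$ and $t:=(1-\varepsilon)^{\lfloor (j-i)/r\rfloor}$. Then, for every $x\in E$,*

$$P_{i,j}(x,\cdot)\ge(1-t)\,\frac{w_j}{w_i(E)}. \tag{2.4}$$

**Proof.** Fix $i$, $n$ and $x$. For $j\ge i$ the measure $v_j:=w_j/w_i(E)$ has total mass at most 1. By (2.1) we have $v_jP_{j+1}\ge v_{j+1}P_{j+1}=v_{j+1}$, and hence

$$v_jP_{j,j+r}\ge v_{j+r}. \tag{2.5}$$

If $j<i+r$, then $t=1$ and (2.4) is trivial. Suppose that (2.4) holds for some $j\le n-r$. Then

$$P_{i,j}(x,\cdot)=(1-t)v_j+\rho,\qquad\text{where }\rho\ge0\text{ and }\rho(E)\ge t.$$

Multiply on the right by $P_{j,j+r}$, whose entries are at least $\varepsilon$ by (2.3). Using (2.5) and then $v_{j+r}(y)\le1$, we get

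$$P_{i,j+r}(x,y)\ge(1-t)v_{j+r}(y)+\varepsilon t\ge\bigl(1-(1-\varepsilon)t\bigr)v_{j+r}(y).$$

This is (2.4) for $j+r$. □

**Proposition.** *Under (2.1)–(2.3), the convergence (1.1) holds in $\mathscr L^2(\mathbb P_\mu)$ and $\mathbb P_\mu$-almost surely, for every $\mu$ and every $f$.*

**Proof.** We may assume that $\int f\,\mathrm d\pi_\infty=0$ and $|f|\le1$. Let $i,j,n,\varepsilon,t$ be as in the Lemma. Since $w_j\ge\pi_\infty$, the measure

$$P_{i,j}(x,\cdot)-\frac{1-t}{w_i(E)}\,\pi_\infty$$

is nonnegative. The integral of $f$ against it is $P_{i,j}f(x)$, so $|P_{i,j}f(x)|$ is at most its total mass. By (2.2) and $w_i(E)\ge1$,

$$|P_{i,j}f(x)|\le\frac{w_i(E)-1+t}{w_i(E)}\le Ci^{-b}+(1-\varepsilon)^{\lfloor (j-i)/r\rfloor}.$$

The same bound holds for the absolute value of $\mathbb E_\mu[f(X_i)f(X_j)]=\mathbb E_\mu[f(X_i)\,P_{i,j}f(X_i)]$. Expanding $A_n^2$ and summing first over $j=i,\ldots,n$, we obtain

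$$\mathbb E_\mu[A_n^2]\le\frac2{n^2}\sum_{i=1}^n\Bigl(nCi^{-b}+\frac r\varepsilon\Bigr)\le\frac{2C}{1-b}\,n^{-b}+\frac{2r}{\kappa}\,n^{-(1-a)}. \tag{2.6}$$

This proves convergence in $\mathscr L^2$.

Now take an integer $p$ with $pb>1$ and $p(1-a)>1$. By (2.6), $\sum_m A_{m^p}^2$ has finite expectation, so $A_{m^p}\to0$ almost surely. For $m^p\le n<(m+1)^p$, the bound $|f|\le1$ gives

$$|A_n|\le|A_{m^p}|+\frac{(m+1)^p-m^p}{m^p}.$$

Therefore $A_n\to0$ almost surely. □

The Proposition does not extend to $a=1$. Künsch's two-state chain with $P_n(0,1)=P_n(1,0)=1/n$ satisfies (2.1)–(2.3) with $w_n=\pi_\infty=(\frac12,\frac12)$ and $a=r=\kappa=1$, but it violates the weak law (Gantert, 1990, Section 2).

## 3. Application to simulated annealing

Let $U:E\to\mathbb R$ be an energy function, let $H$ be its set of global minima, and let $\pi_\infty$ be the uniform distribution on $H$. Adding a constant to $U$ does not change the dynamics below, so we take $\min U=0$. For $\gamma>0$ put

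$$\beta(n):=\gamma\log n,\qquad w_n(x):=\frac{\mathrm e^{-\beta(n)U(x)}}{|H|}=\frac{n^{-\gamma U(x)}}{|H|}. \tag{3.1}$$

These measures decrease to $\pi_\infty$. They satisfy (2.2) with $C=|E|$ and any $b\in(0,1)$ such that $b\le\gamma U(x)$ for all $x\notin H$. For a given dynamics it therefore remains to check the invariance of $w_n$ and the bound (2.3). For the invariance, note that a stochastic matrix $K$ preserves $\mathrm e^{-\beta U}$ whenever $\mathrm e^{-\beta U(x)}K(x,y)$ is symmetric in $x$ and $y$, as one sees by summing over $x$.

We begin with the *Gibbs dynamics* on $E=S^{\{1,\ldots,N\}}$, where $S$ is finite. Write $x\sim_k y$ if $x$ and $y$ agree at all sites other than $k$. The update of site $k$ at inverse temperature $\beta\ge0$ is given by

$$\Pi_k^\beta(x,y):=\frac{\mathrm e^{-\beta U(y)}}{\sum_{z\sim_k x}\mathrm e^{-\beta U(z)}}\qquad\text{if }y\sim_k x, \tag{3.2}$$

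and $\Pi_k^\beta(x,y):=0$ otherwise. The $n$th step of the algorithm is the sweep

$$P_n:=\Pi_1^{\beta(n)}\cdots\Pi_N^{\beta(n)}.$$

Gantert's constant is $\gamma_0:=1/(N\Delta)$, with $1/0:=\infty$, where

$$\Delta:=\max\{|U(x)-U(y)|:\ x\sim_k y\text{ for some }k\}.$$

**Theorem.** *For the Gibbs dynamics with*

$$\beta(n)=\gamma\log n,\qquad 0<\gamma<\gamma_0,$$

*both the weak and the strong law of large numbers hold. More precisely, for every initial distribution $\mu$ and every $f:E\to\mathbb R$, the convergence (1.1) takes place in $\mathscr L^2(\mathbb P_\mu)$ and $\mathbb P_\mu$-almost surely.*

**Proof.** The denominator in (3.2) is the same for $x$ and $y$, so $\mathrm e^{-\beta U(x)}\Pi_k^\beta(x,y)$ is symmetric. Hence $w_nP_n=w_n$.

Each of the $|S|$ terms of that denominator is at most $\mathrm e^{\beta\Delta}$ times the numerator. Thus $\Pi_k^\beta(x,y)\ge\mathrm e^{-\beta\Delta}/|S|$ whenever $y\sim_k x$. A sweep can turn any configuration into any other by changing the sites one after another, and so

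$$P_n(x,y)\ge|S|^{-N}n^{-\gamma N\Delta}\qquad(x,y\in E).$$

This is (2.3) with $r=1$, $\kappa=|S|^{-N}$ and $a=\gamma N\Delta<1$, and the Proposition applies. □

Gantert also states her result for the *Metropolis dynamics* on an arbitrary finite set $E$. Here $Q$ is a symmetric stochastic matrix with a strictly positive power, and $M\ge1$ is the least exponent for which all entries of $Q^M$ are positive. One sets

$$P_n(x,y):=Q(x,y)\,\mathrm e^{-\beta(n)(U(y)-U(x))^+}\qquad(y\ne x)$$

and puts the remaining mass on the diagonal. The constant is now $\gamma_0:=1/(M\Delta)$, where $\Delta:=\max\{|U(x)-U(y)|:Q(x,y)>0\}$.

With this $\gamma_0$, the Theorem holds for the Metropolis dynamics as well. Indeed, for $x\ne y$ the expression

$$\mathrm e^{-\beta(n)U(x)}P_n(x,y)=Q(x,y)\,\mathrm e^{-\beta(n)\max\{U(x),U(y)\}}$$

is symmetric, so $w_nP_n=w_n$. Moreover, $P_n(x,y)\ge n^{-\gamma\Delta}Q(x,y)$ for all $x$ and $y$; on the diagonal this follows from $P_n(x,x)\ge Q(x,x)$. Multiplying $M$ consecutive matrices gives

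$$P_{n-M,n}(x,y)\ge n^{-\gamma M\Delta}\,Q^M(x,y)\qquad(n>M).$$

Hence (2.3) holds with $r=M$, $\kappa=\min_{x,y}Q^M(x,y)$ and $a=\gamma M\Delta$. For $0<\gamma<\gamma_0$ we have $a<1$, and the Proposition gives both laws.
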